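# Count the Cycles: When Is a Winning Ticket as Sparse as Its Target?

Claude

*Autonomous unpublished manuscript*

## Abstract

Most existence proofs for strong lottery tickets return a subnetwork that is deeper and larger than the target. Fischer and Burkholz showed that a ticket with exactly the target's architecture and error $\epsilon$ exists at width of order $\epsilon^{-k_{\max}}$, where $k_{\max}$ is the largest in-degree. We replace $k_{\max}$ by the *cycle density* $\alpha$ of the target's graph, which is always smaller and can stay bounded while $k_{\max}$ grows. For almost every target of full functional dimension, this exponent is optimal, and we determine the existence probability up to a constant factor for all widths and errors. We also prove a width lower bound for tickets of any architecture with a given number of parameters. For dense targets on nonnegative inputs, it yields a sharp trade-off between ticket size and width.

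## 1 Introduction

The strong lottery ticket hypothesis asserts that a large random network, the mother network, contains subnetworks that perform well without training (Ramanujan et al., 2020). Such tickets are of interest because they could be small. Yet the usual constructions add layers and spend several weights on each target weight.

Fischer and Burkholz (2022, Thm. 2) asked for a ticket with exactly the depth and sparsity of the target. By matching one neuron at a time, they bounded its existence probability from below by

$$\prod_{l=1}^L\Big(1-\sum_{i=1}^{n_l}\big(1-\epsilon_l^{k_i}\big)^{n_{l,0}}\Big).\tag{1}$$

Here $n_l$ and $n_{l,0}$ are the widths of the target and the mother network, $k_i$ is an in-degree, and $\epsilon_l\asymp\epsilon$ is the error allowed per parameter. This bound requires width of order $\epsilon^{-k_{\max}}$, so one neuron of large in-degree makes it useless. It also tends to zero with $\epsilon$ unless the output layer is widened.

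Two changes address these problems. First, we choose all neurons jointly, so that either endpoint of an edge can supply the candidates needed to match it. Second, we match parameters only up to a rescaling of each hidden neuron. What remains is one constraint per independent cycle of the target's graph, and the set of neurons with the most cycles per neuron determines the width.

**Contributions** 1) We lower the width exponent from $k_{\max}$ to the cycle density $\alpha$. For targets without output biases, we also remove the need to widen the output layer. 2) We determine the existence probability up to constants for almost every target of full functional dimension. 3) We bound the existence probability of all tickets of a given size, whatever their architecture. 4) We show that this bound gives the exact width exponent for dense targets over a range of ticket sizes.

### 1.1 Related work

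Malach et al. (2020) proved the strong hypothesis at depth $2L$ and polynomial width, with four ticket weights per target weight. Pensia et al. (2020) and Orseau et al. (2020) made the width logarithmic in $1/\epsilon$, and Burkholz (2022) reduced the depth to $L+1$. Natale et al. (2024) traded width against ticket size by using subset sums of fixed cardinality, and Kumar and Natale (2026) unified the continuous and quantized settings. All these constructions enlarge the target. To our knowledge, (1) is the best previous bound for tickets that keep its architecture.

Rescaling has been used before. Orseau et al. (2020) exploit it for neurons with one incoming and one outgoing weight. Fischer and Burkholz (2022) use it in their planting algorithm, though not in (1). The number of rescaling invariants of a network appears in Neyshabur et al. (2016), and functional dimension was studied by Grigsby et al. (2022). Networks without further symmetries were studied by Phuong and Lampert (2020), Rolnick and Kording (2020), Grigsby et al. (2023), and Grillo and Montúfar (2026).

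That a densest subgraph governs a containment threshold is classical for random graphs, as is the second moment proof (Erdős and Rényi, 1960; Bollobás, 1981; for rooted graphs, Spencer, 1990). We adapt this principle to real weights modulo rescaling and prove a converse for approximation of *functions*. For large sparse targets we also use a theorem of Frankston et al. (2021).

### 1.2 Notation

The domain $\mathcal X$ is $[-1,1]^{n_0}$ or $[0,1]^{n_0}$, and $\|g\|_\infty=\sup_{x\in\mathcal X}\|g(x)\|_2$.

An *architecture* is a layered directed graph. Its nodes are the inputs, a bias node of constant value $1$, and the neurons $V=V_1\cup\dots\cup V_L$, where $|V_l|=n_l$. Its edge set $E$ consists of the weights and biases that are present. The outputs $O=V_L$ are affine, and the hidden neurons $H=V\setminus O$ apply the ReLU. (A ReLU on the outputs would not affect the existence results.) Parameters $\theta\in\mathbb R^E$ define a function $f_\theta$. We put $N=|E|$ and $h=|H|$, and $k_{\max}$ is the largest in-degree, bias included.

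A *target* is a network $f=f_\theta$ with $L\ge2$ and $0<|\theta_e|<1$ for all $e\in E$. We assume that each hidden neuron has an incoming and an outgoing edge, and that each output has an incoming weight. "Almost every" refers to Lebesgue measure on $\theta$ for a fixed architecture.

The mother network is fully connected. Unless stated otherwise, it has depth $L$ and widths $n_{l,0}\ge n_l$. As in Fischer and Burkholz (2022), its parameters are independent. In layer $l$, weights are uniform on $[-\sigma_l,\sigma_l]$ and biases are uniform on $[-\prod_{j\le l}\sigma_j,\prod_{j\le l}\sigma_j]$. The output is multiplied by $\lambda=\prod_l\sigma_l^{-1}$. By homogeneity of the ReLU, we may and do assume that all parameters are uniform on $[-1,1]$ and $\lambda=1$.

An *$\epsilon$-ticket* is a subnetwork, with an ordered choice of $n_L$ output neurons, whose function is within $\epsilon$ of $f$. An *embedding* $\pi$ maps $V$ injectively to mother neurons in the same layers and fixes the inputs and the bias node. It selects parameters $W_\pi\in[-1,1]^E$. It is an *$\epsilon$-copy* if $\|f_{W_\pi}-f\|_\infty\le\epsilon$. We write $p(\epsilon)$ for the probability that an $\epsilon$-copy exists.

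We call $\epsilon^{-a}$ the *threshold* of an event if, when all mother layers have width $n$, its probability tends to $1$ as $n\epsilon^a\to\infty$ and to $0$ as $n\epsilon^a\to0$.

## 2 Existence of sparse lottery tickets

We first introduce the exponent and then state matching bounds on $p(\epsilon)$. Afterwards we allow tickets of other architectures. All proofs are in Appendix A.

### 2.1 Errors and cycles

Call $\eta>0$ a *tolerance* for $\epsilon$ if $\|f_{\theta'}-f\|_\infty\le\epsilon$ for all $\theta'\in[-1,1]^E$ with $\max_e|\theta'_e-\theta_e|\le\eta$. Our results accept any tolerance. The following standard estimate suffices for the exponents.

**Lemma 1 (Error propagation).** *Every positive $\eta\le\epsilon/\Lambda$ is a tolerance for $\epsilon$, where $\Lambda=\sqrt{n_L}\,L\,k_{\max}^L$.*

Merge the inputs, the bias node and the outputs into one *root*, and forget edge directions. This gives a connected multigraph $\bar G$, in which output biases are loops. For $t\in\mathbb R^H$, extended by $0$ on the root, define

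$$(t\cdot\theta)_e=\exp(t_v-t_u)\,\theta_e\qquad\text{for }e=(u,v).$$

Then $f_{t\cdot\theta}=f_\theta$.

For $A\subseteq E$, let $\operatorname{rk}(A)$ be the size of a largest forest of $\bar G$ inside $A$. The number of independent cycles, $\beta(A)=|A|-\operatorname{rk}(A)$, is nondecreasing in $A$. For $U\subseteq V$, let $E_U$ be the set of edges each of whose endpoints is in $U$, is an input, or is the bias node. We abbreviate $\beta(U)=\beta(E_U)$, so that $\beta(\emptyset)=0$ and $\beta(V)=N-h$. The *cycle density* is

$$\alpha=\max_{\emptyset\ne U\subseteq V}\frac{\beta(U)}{|U|}.$$

**Lemma 2 (Cycle density and degrees).** *Every target has $\alpha<k_{\max}$. Moreover, list the neurons in any order after the inputs and the bias node. If each hidden neuron has at most $c+1$ edges to earlier nodes and each output has at most $c$, then $\alpha\le c$.*

For the converse we must exclude redundancies such as dead neurons. The *functional dimension* $D(\theta)$ is the largest $D$ for which some evaluation map

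$$F(w)=\big(f_w(x_j)_{i_j}\big)_{j=1}^D,\qquad x_j\in\mathcal X,\quad 1\le i_j\le n_L,\tag{2}$$

is continuously differentiable near $\theta$ with Jacobian of rank $D$. Rescaling forces $D(\theta)\le N-h$ for every target. We call a target *regular* if equality holds. This is an open condition, and Section 2.4 shows that it is met in many architectures.

### 2.2 Matching bounds on existence probability

**Theorem 3 (Existence probability).** *For $\epsilon\in(0,1)$ and widths $n_{l,0}\ge n_l$, put*

$$\Phi=\min_{U\subseteq V}\ \epsilon^{\beta(U)}\prod_{l=1}^L n_{l,0}^{\,|U\cap V_l|}.$$

*(a) For every target, $p(\epsilon)\ge c\,\Phi$.*

*(b) For almost every regular target, $p(\epsilon)\le C\,\Phi$.*

*The constants $c,C>0$ depend only on the target.*

For (a), we plant a randomly rescaled target at a random position and bound the second moment of the likelihood ratio against the unplanted network. Part (b) covers every copy that approximates $f$ as a function, even if its parameters are far from all rescalings of $\theta$.

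The next theorem gives high probability and makes the dependence on the target explicit.

**Theorem 4 (Sufficient width).** *Let $\delta\in(0,1)$, let $\eta$ be a tolerance for $\epsilon$, and put $\tau=\min_e|\theta_e|$. Let $0<\kappa\le1/(\alpha+1)$ satisfy $\exp(\kappa)\max_e|\theta_e|+\eta\le1$. Then $p(\epsilon)\ge1-\delta$ if, for all $l$,*

$$n_{l,0}\ \ge\ n_l\,\Big\lceil\log_2\frac1\delta\Big\rceil\,\Big\lceil\frac{B}{\kappa\tau}\,\eta^{-\alpha}\Big\rceil,\qquad B=\min\big\{8|V|,\ (C_0\log N)^{\alpha+1}\big\},\tag{3}$$

*where $C_0$ is an absolute constant.*

*If the target has no output biases, we may instead take $n_{L,0}=n_L$, impose (3) only for $l<L$, and replace $\alpha$ throughout by*

$$\alpha^\circ=\max_{\emptyset\ne U\subseteq H}\frac{\beta(U\cup O)}{|U|}.$$

Hence width $O(\epsilon^{-\alpha})$ suffices for every target. Theorem 3(b), applied to a set $U$ that attains $\alpha$, shows that **$\epsilon^{-\alpha}$ is the threshold for $\epsilon$-copies of almost every regular target**. The improvement over (1) is in the exponent, while the prefactor in (3) is larger.

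The condition on output biases cannot be dropped. With $j$ output biases and $n_{L,0}=n_L$, the choice $U=O$ in Theorem 3(b) gives $p(\epsilon)=O(\epsilon^j)$.

### 2.3 Tickets of arbitrary architecture

A ticket could be as small as the target without being a copy. The following bound covers this possibility and does not assume regularity.

**Theorem 5 (Upper bound for all small tickets).** *For almost every target, with $D=D(\theta)$, and for all integers $s\ge D$ and $L'\ge1$, there is a constant $C$ with the following property. For all $n,n'\ge1$ and $\epsilon\in(0,1)$, a mother network of depth $L'$, hidden widths at most $n$ and output width $n'$ contains an $\epsilon$-ticket with at most $s$ nonzero parameters with probability at most*

$$C\,(n')^{n_L}\,n^{\,s-D}\,\epsilon^{D}.$$

Counting masks, as in the lower bounds of Pensia et al. (2020) and Natale et al. (2024), would give a factor of order $n^{2s}$ at common width $n$. We gain by showing that, for small $\epsilon$, a successful ticket has at most $s-D$ hidden neurons.

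Call an architecture *balanced* if $U=V$ attains $\alpha$. For regular targets with such an architecture, $s=N$ and $n'=n$ turn the bound into $C(n\epsilon^\alpha)^{|V|}$. Thus no ticket with at most $N$ parameters, of any architecture or fixed depth, appears at a smaller order of width than the copies do.

With extra depth, a few more parameters reduce the exponent substantially.

**Theorem 6 (Trade-off between size and width).** *Let $\mathcal X=[0,1]^{n_0}$.*

*(a) For every target and integer $b\ge1$, a mother network of depth $2L$ and width $O(\epsilon^{-b}\log(2/\delta))$ contains, with probability at least $1-\delta$, an $\epsilon$-ticket with at most $(1+1/b)N+h+n_0$ parameters. The implied constant depends on the target and on $b$.*

*(b) Let the target be fully connected with $n_0=\dots=n_L=d\ge2$, with all hidden biases and no output biases. Let $r$ be a positive divisor or multiple of $d$. For almost every regular target, the threshold for $\epsilon$-tickets with at most $N+rLd$ parameters in a mother network of depth $(1+\lceil r/d\rceil)L$ is*

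$$\epsilon^{-d/(r+1)}.$$

*No other fixed depth gives a smaller order of width.*

In (b) the target has $Ld^2$ weights. Adding a fraction $\gamma=r/d$ of this number therefore lowers the optimal exponent from $d$ to exactly $1/(\gamma+1/d)$.

### 2.4 Construction of targets

**Proposition 7 (Regular targets).** *Suppose that each hidden neuron has a bias and at least two parents in the previous layer, and that these parents can be reached from the inputs along vertex-disjoint paths. Then the regular targets form a nonempty open set.*

This covers many sparse architectures, and all fully connected ones with $n_0\ge\dots\ge n_{L-2}\ge2$. Grillo and Montúfar (2026) show that dimension $N-h$ is attained by every fully connected architecture whose input and hidden widths are at least two.

The table compares the old and new exponents.

| Architecture | $k_{\max}$ | $\alpha$ |
|---|---|---|
| A single path (the `ReLU` target of Fischer and Burkholz) | $1$ | $1/L$ |
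| Their `Helix` architecture with $m$ knots (they use $m=30$) | $m+1$ | at most $3$ |
| Fully connected $[d,m,1]$ with all biases, $m\ge d$ | $m+1$ | $\frac{m(d+1)+1}{m+1}<d+1$ |
| The dense architecture of Theorem 6(b) | $d+1$ | $d$ |

**Path.** The only cycle uses all $L$ neurons.

**Helix.** Apply Lemma 2 with the knot neurons listed last and the others in layer order. A knot neuron has at most four edges. Every other neuron has at most two edges to earlier nodes.

**One hidden layer.** A set of $u$ hidden neurons has $\beta=ud$ without the output and $\beta=u(d+1)+1$ with it. The ratio is largest at $U=V$.

**Dense.** The biases in $E_U$ form a largest forest, so $\beta(U)$ counts the weights in $E_U$. This number is at most $d|U|$, with equality at $U=V$.

The last two architectures are balanced and, for $d\ge2$, satisfy Proposition 7.

## 3 Discussion & Conclusion

The width at which a random network contains a copy of a generic regular target is governed by cycle density. A few neurons of large in-degree do little harm. Uniformly dense layers are costly for every ticket of the target's size, but on nonnegative inputs, extra depth and a fixed fraction of extra parameters make the exponent bounded.

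Our converses hold for almost every target, use the fixed output scale $\lambda$, and have non-explicit constants. Non-regular or specially structured targets may admit exponents below $\alpha$. For unbalanced architectures, we only locate the optimal exponent among *all* tickets of size $N$ between $(N-h)/|V|$ and $\alpha$. Finally, we do not give an efficient algorithm that finds a copy at the threshold.

## A Theory

### A.1 Errors and cycles: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Write $k=k_{\max}$. For parameters in $[-1,1]^E$, neurons in layer $l$ are bounded by $k^l$. Let $\Delta_l$ be the largest difference between corresponding neurons of $f_\theta$ and $f_{\theta'}$ in layer $l$. Then $\Delta_0=0$ and $\Delta_l\le k(\Delta_{l-1}+\eta k^{l-1})$. Hence $\Delta_L\le Lk^L\eta$. ∎

*Proof of Lemma 2.* Fix $U$, and let $m_v$ count the edges of $E_U$ that join $v$ to earlier nodes. For each hidden $v\in U$ with $m_v\ge1$, pick one such edge. Added in the given order, each picked edge attaches a previously isolated vertex of $\bar G$, so the picked edges form a forest. Therefore

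$$\beta(U)\le\sum_{v\in U\cap H}\max\{m_v-1,0\}+\sum_{v\in U\cap O}m_v.\tag{4}$$

This proves the second claim.

For the first, order the neurons by layer, so that $m_v\le k_{\max}$. If $U$ contains a hidden neuron, (4) gives $\beta(U)<k_{\max}|U|$. Otherwise $E_U$ contains only output biases. Every output also has an incoming weight, so then $m_v\le k_{\max}-1$ for all $v\in U$. ∎

### A.2 Existence of copies: Proof of Theorem 3(a)

Let $\eta$ be a tolerance and let $\kappa>0$ satisfy $\exp(\kappa)\max_e|\theta_e|+\eta\le1$. Put $\eta'=\exp(-\kappa)\eta$ and $\tau=\min_e|\theta_e|$.

Call $w\in[-1,1]^E$ *good* if $\max_e|w_e-(t\cdot\theta)_e|\le\eta'$ for some $t\in[0,\kappa]^H$. In this case $(-t)\cdot w$ is within $\eta$ of $\theta$ in every coordinate, so $\|f_w-f\|_\infty\le\epsilon$. From now on, $t$ is uniform on $[0,\kappa]^H$.

**Random rescaling.** For $A\subseteq E$ and intervals $I_e$ of length at most $2\eta'$, we claim that

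$$\mathbb P_t\big((t\cdot\theta)_e\in I_e\ \text{for all }e\in A\big)\le\Big(\frac{2\eta}{\kappa\tau}\Big)^{\operatorname{rk}(A)}.\tag{5}$$

Take a largest forest in $A$. In each component choose a starting vertex, which is the root if the component contains it, and expose $t$ outward from there. Each forest edge $e$ leads to a new hidden neuron $v$. Given the values exposed so far, $(t\cdot\theta)_e$ is monotone in $t_v$, with derivative at least $\exp(-\kappa)\tau$ in absolute value. It thus lies in $I_e$ with conditional probability at most $2\eta/(\kappa\tau)$. Multiplying gives (5).

**The planted law.** Let $Y=t\cdot\theta+\xi$, where $\xi$ is independent of $t$ and uniform on $[-\eta',\eta']^E$. Then $Y\in[-1,1]^E$. With respect to the uniform probability measure on $[-1,1]^A$, the restriction of $Y$ to $A$ has density

$$R_A(w)=(\eta')^{-|A|}\;\mathbb P_t\big(|w_e-(t\cdot\theta)_e|\le\eta'\ \text{for all }e\in A\big).$$

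If $R_E(w)>0$, then $w$ is good. By (5),

$$R_A\le\Gamma(A):=\exp(\kappa|A|)\Big(\frac2{\kappa\tau}\Big)^{\operatorname{rk}(A)}\eta^{-\beta(A)}.\tag{6}$$

**The second moment.** Assign to the neurons $v\in V$ disjoint blocks of $M_v\ge1$ mother neurons in the correct layers. Let $\pi$ choose each image independently and uniformly from its block. Define $Z=\mathbb E_\pi R_E(W_\pi)$, a function of the mother network. Then $\mathbb EZ=1$, and $Z>0$ implies that an $\epsilon$-copy exists.

Suppose that two such embeddings $\pi,\pi'$ agree exactly on $U$. Since the blocks are disjoint, $W_\pi$ and $W_{\pi'}$ share their coordinates in $E_U$, and all their other coordinates are independent. Integrating out the latter gives

$$\mathbb E\big[R_E(W_\pi)R_E(W_{\pi'})\big]=\mathbb E\big[R_{E_U}^2\big]\le\Gamma(E_U),$$

where we used (6) and $\mathbb ER_{E_U}=1$. By Cauchy–Schwarz,

$$p(\epsilon)\ge\frac1{\mathbb EZ^2}\ge\frac1{\mathbb E_U\,\Gamma(E_U)},\tag{7}$$

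where the random set $U$ contains each $v$ independently with probability $1/M_v$.

**Conclusion.** Fix $\kappa,\eta_0>0$ with $\exp(\kappa)\max_e|\theta_e|+\eta_0\le1$. Take $\eta=\min\{\eta_0,1/\Lambda\}\,\epsilon$, and take $M_v=\lfloor n_{l,0}/n_l\rfloor\ge n_{l,0}/(2n_l)$ for $v\in V_l$. Then

$$\mathbb E_U\,\Gamma(E_U)\le\sum_{U\subseteq V}\Gamma(E_U)\prod_{v\in U}M_v^{-1}\le\frac{C}{\Phi},$$

with $C$ depending only on the target. ∎

### A.3 Sufficient width: Proof of Theorem 4

Let $S=V$ in the first setting. In the second, let $S=H$, write $\alpha$ for $\alpha^\circ$, and give each output a block of size one. In both settings every edge has an endpoint in $S$. If $u(A)$ counts the neurons of $S$ that are endpoints of edges in $A\subseteq E$, then

$$\operatorname{rk}(A)\le u(A),\qquad\beta(A)\le\alpha\,u(A),\qquad|A|\le(\alpha+1)\,u(A).\tag{8}$$

We show that blocks of size $M=\lceil B\eta^{-\alpha}/(\kappa\tau)\rceil$ for the neurons in $S$ yield an $\epsilon$-copy with probability at least $1/2$. This suffices. Condition (3) provides $\lceil\log_2(1/\delta)\rceil$ disjoint systems of such blocks, and these use disjoint sets of parameters, so they succeed independently.

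**The case $B=8|V|$.** By (6), (8) and $\kappa(\alpha+1)\le1$, we have $\Gamma(E_U)\le\zeta^{|U\cap S|}$ with $\zeta=2\exp(1)\,\eta^{-\alpha}/(\kappa\tau)$. Hence

$$\mathbb E_U\,\Gamma(E_U)\le(1+\zeta/M)^{|S|}\le\exp\big(\exp(1)/4\big)<2,$$

and (7) applies.

**The case $B=(C_0\log N)^{\alpha+1}$.** We use the following result.

> **Statement** (Frankston et al., 2021). There is an absolute constant $K$ with the following property. Let $T$ be a random $N$-element subset of a finite set $X$, where $N\ge2$, and suppose that $\mathbb P(T'\subseteq T)\le q^{|T'|}$ for all $T'\subseteq X$. Keep each element of $X$ independently with a common probability that is at least $Kq\log N$. Then, with probability at least $1/2$, the kept set contains a set in the support of $T$.

This is their Theorem 1.1 for the increasing family generated by the support of $T$. Its fractional expectation-threshold is at most $q$, because every fractional cover $g$ satisfies $1\le\mathbb E\sum_{T'\subseteq T}g(T')\le\sum_{T'}g(T')q^{|T'|}$.

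Set $C_0=\max\{14K,2\}$. Divide $[-1,1]$ into $Q=\lceil2/\eta'\rceil\le7/\eta$ equal cells, each of length at most $\eta'$. Let $X$ be the set of pairs consisting of a mother edge and a cell. For independent $\pi$ and $t$ as in A.2, put

$$T=\big\{\big(\pi(e),\ \text{the cell containing }(t\cdot\theta)_e\big):e\in E\big\}.$$

A set $T'$ with $\mathbb P(T'\subseteq T)>0$ determines a set $A\subseteq E$ with $|A|=|T'|$, the images of the endpoints of $A$, and one cell for each edge of $A$. By (5) and (8),

$$\begin{aligned}\mathbb P(T'\subseteq T)&\le M^{-u(A)}\Big(\frac{2\eta}{\kappa\tau}\Big)^{\operatorname{rk}(A)}\\&\le(C_0\log N)^{-|A|}\,\eta^{\beta(A)}(2\eta)^{\operatorname{rk}(A)}\le\Big(\frac{2\eta}{C_0\log N}\Big)^{|A|}.\end{aligned}$$

For $q=2\eta/(C_0\log N)$ we have $Kq\log N\le\eta/7\le1/Q$. So keeping each pair independently with probability $1/Q$ succeeds with probability at least $1/2$.

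In the mother network, each edge instead receives exactly one uniformly random cell. We pass between the two models one edge at a time, following McDiarmid (1980). A set in the support of $T$ uses at most one cell per edge. Given the state of all other edges, success is therefore either certain or equivalent to keeping one of $j$ particular cells, for some $0\le j\le Q$. Since $j/Q\ge1-(1-1/Q)^j$, switching to a single uniform cell cannot lower the success probability. After all switches, success means that some $W_\pi$ is good. ∎

### A.4 Small tickets: Proof of Theorem 5

The first two steps are also used in A.5.

**Reduction to generic values.** The case $D=0$ is trivial, so fix $D\ge1$. The set of targets with $D(\theta)\ge D$ is covered by countably many open sets, on each of which a fixed map $F$ of the form (2) is a submersion. Preimages of null sets under submersions are null. It thus suffices to fix $F$ and to argue for almost every value $y=F(\theta)\in\mathbb R^D$.

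For another architecture $G'$ with edge set $E'$, the same evaluations define a locally Lipschitz map $F_{G'}:\mathbb R^{E'}\to\mathbb R^D$. The parameters $w$ of an $\epsilon$-ticket with architecture $G'$ satisfy

$$F_{G'}(w)\in y+[-\epsilon,\epsilon]^D.\tag{9}$$

**Too few cycles.** If $\beta(E')<D$, then $F_{G'}(\mathbb R^{E'})$ is a null set. Indeed, let $w$ have support $A$. A rescaling makes its entries on a largest forest of $A$ equal to $\pm1$, which leaves $\beta(A)\le\beta(E')$ free entries. The image is therefore a finite union of locally Lipschitz images of spaces of dimension less than $D$.

**Counting.** From a ticket, repeatedly delete hidden neurons without incoming edges. This does not change its function. With at most $s$ edges, only finitely many architectures $G'$ of depth $L'$ remain. Each has a connected merged graph, so $\beta(E')=|E'|-h'$, where $h'$ is its number of hidden neurons.

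If $h'>s-D$, then $\beta(E')<D$, and $F_{G'}([-1,1]^{E'})$ is compact and null. Almost every $y$ has positive distance from these finitely many sets. Such architectures therefore violate (9) once $\epsilon<\epsilon_0(y)$.

If $h'\le s-D$, then $G'$ has at most $(n')^{n_L}n^{s-D}$ embeddings. For each of them, $F_{G'}(W_\pi)$ has the same law $\nu_{G'}$. By the Hardy–Littlewood maximal inequality for finite measures, almost every $y$ satisfies

$$\sup_{\epsilon>0}\ \epsilon^{-D}\,\nu_{G'}\big(y+[-\epsilon,\epsilon]^D\big)<\infty.$$

A union bound proves the theorem for $\epsilon<\epsilon_0$. Taking $C\ge\epsilon_0^{-D}$ covers the remaining $\epsilon$. ∎

### A.5 Sharpness: Proof of Theorem 3(b)

Put $D=N-h$ and fix $F$ as in A.4.

**Coordinates modulo rescaling.** Let

$$\mathcal K=\big\{(t_v-t_u)_{(u,v)\in E}:t\in\mathbb R^H\big\}.$$

The projection of $\mathcal K$ to the coordinates in $A\subseteq E$ has dimension $\operatorname{rk}(A)$, the rank of the incidence matrix of $A$. In particular, $\dim\mathcal K=h$. Choose a linear surjection $P:\mathbb R^E\to\mathbb R^D$ with kernel $\mathcal K$. On the open orthant with sign pattern $\omega$, rescaling invariance gives

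$$F(w)=\bar F_\omega(P\log|w|),$$

where the logarithm is taken entrywise and $\bar F_\omega:\mathbb R^D\to\mathbb R^D$ is locally Lipschitz.

**Exceptional values.** Every edge lies on a directed path from an input or the bias node to an output, and hence on a cycle of $\bar G$. Thus $\beta(E\setminus\{e\})=D-1$. By A.4, the vectors with a zero entry have a null image under $F$.

By Rademacher's theorem and the area formula, the points where $\bar F_\omega$ is not differentiable, or has a singular derivative, also have a null image. Let $y$ lie outside these finitely many null sets.

**Localization.** The fibre $\{w\in[-1,1]^E:F(w)=y\}$ is compact. Each of its points $w^*$ has nonzero entries, and the relevant $\bar F_\omega$ has an invertible derivative at $P\log|w^*|$. Hence $w^*$ has a bounded open neighbourhood, with closure inside its open orthant, on which

$$\big\|P(\log|w|-\log|w^*|)\big\|\le C\,\|F(w)-y\|.\tag{10}$$

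Finitely many of these neighbourhoods cover the fibre. On the rest of the cube, $\|F(w)-y\|$ is bounded away from zero. So there is $\epsilon_0\in(0,1)$ such that, for $\epsilon<\epsilon_0$, the parameter vector $w$ of any $\epsilon$-copy lies in one of them. By (9) and (10), $\log|w|$ then lies in a fixed bounded set and within distance $O(\epsilon)$ of one of finitely many translates of $\mathcal K$.

**Projection.** Fix $U\subseteq V$. The projection of $\mathcal K$ to $E_U$ has codimension $\beta(U)$. The exponential map is Lipschitz on bounded sets, so the restriction of $w$ to $E_U$ lies in a deterministic set of volume $O(\epsilon^{\beta(U)})$.

The restriction of $W_\pi$ to $E_U$ is uniformly distributed and depends on $\pi$ only through $\pi|_U$. A union bound over these restrictions gives

$$p(\epsilon)\le C\,\epsilon^{\beta(U)}\prod_l n_{l,0}^{\,|U\cap V_l|}.$$

Minimizing over $U$ proves the claim for $\epsilon<\epsilon_0$. For $\epsilon\ge\epsilon_0$ we have $\Phi\ge\epsilon_0^D$, and it suffices to enlarge $C$. ∎

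### A.6 Size and width: Proof of Theorem 6

**Part (a).** Fix $c$ with $\max_e|\theta_e|<c<1$. For each input or hidden neuron $u$, split its outgoing weights into as few groups of size at most $b$ as possible. For each group, insert a bias-free *relay* neuron in a new intermediate layer. The relay receives weight $c$ from $u$ and has outgoing weights $\theta_e/c$ for the edges $e$ of its group.

Inputs and hidden neurons are nonnegative, so the resulting target of depth $2L$ computes $f$. There are at most $N/b+h+n_0$ relays, and each adds one parameter.

List the original neurons before the relays. An original neuron then has at most one edge to an earlier node, and a relay has at most $b+1$. By Lemma 2, the new target has cycle density at most $b$. Theorem 4 and Lemma 1 complete the proof.

**Part (b), necessity.** Here $h=(L-1)d$ and $D=N-h=Ld^2$. With $s=N+rLd$ and $n'=n$, Theorem 5 bounds the probability at any fixed depth by

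$$C\,n^{\,d+h+rLd}\,\epsilon^{Ld^2}=C\,\big(n^{r+1}\epsilon^d\big)^{Ld}.$$

**Part (b), sufficiency.** Put $a=d/(r+1)$. By Theorem 4, it suffices to represent $f$ at the stated depth with $N+rLd$ parameters and cycle density at most $a$.

If $r$ divides $d$, use the construction of (a) with $b=d/r$, which has exactly $rLd$ relays. Fix a set $U$ of its neurons and apply (4) with the order above. Original neurons contribute nothing. A relay in $U$ with $m\le b$ children in $U$ contributes at most

$$m\le a+(1-a/b)\,m.$$

Each original neuron is a child of exactly $d$ relays, and $d(1-a/b)=d-ar=a$. Summing over the relays in $U$ gives $\beta(U)\le a|U|$.

If $r=jd$, replace each weight $\theta_e$ by a path through $j$ relays. Its first $j$ weights are $c^{1/j}$ and its last is $\theta_e/c$. This adds $jLd^2=rLd$ parameters and gives depth $(j+1)L$. Fix $U$, and suppose that $m$ of these paths lie entirely in $E_U$. Deleting one edge from each leaves a forest, so $\beta(U)\le m$. The set $U$ contains the $jm$ relays of these paths. It also contains their end neurons, of which there are at least $m/d$. Hence $|U|\ge m(j+1/d)=m/a$, and again $\beta(U)\le a|U|$. ∎

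### A.7 Regular targets: Proof of Proposition 7

As in Phuong and Lampert (2020) and Rolnick and Kording (2020), we read the parameters off the folds of the function.

Consider the *linear* network in which every ReLU is replaced by the identity. Let $\ell_v(x)$ be the affine function computed at node $v$, let $a_v$ be its gradient, and let $\ell_O$ be the vector of outputs. For hidden $v$, let $g_v\in\mathbb R^{n_L}$ be the derivative of the output with respect to the value of $v$.

**Weights.** Generic weights have the following properties.

1. The gradients of the parents of each hidden neuron are linearly independent.
2. Each $g_v$ is nonzero.
3. The gradients of any two distinct hidden neurons are linearly independent.

Each instance fails only on an algebraic set, so it suffices to satisfy it once. For 1, put weight $1$ on the disjoint paths and $0$ elsewhere. For 2, take all weights positive. For 3, assume 1, and let $v$ be in a layer at least as deep as that of $u$. Varying the incoming weights of $v$ leaves $a_u$ fixed and moves $a_v$ through a space of dimension at least two. We fix small nonzero weights with all three properties.

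**Biases.** Let $x_c$ be the centre of $\mathcal X$. Layer by layer, choose the hidden biases so that

$$\ell_v(x)=a_v\cdot(x-x_c)+\|a_v\|_2/4.$$

Choose small output biases where present. If the weights are small enough, all parameters lie in $(-1,1)$.

At the interior point $z_v=x_c-a_v/(4\|a_v\|_2)$ we have $\ell_v=0$. By property 3, $\ell_u>0$ there for every other hidden neuron $u$. So for inputs near $z_v$ and parameters near $\theta$, all hidden neurons other than $v$ are active. The ReLU network then equals $\ell_O$ where $\ell_v>0$, and $\ell_O-g_v\ell_v$ where $\ell_v<0$.

**Rank.** At an input where no hidden pre-activation vanishes, the output is locally polynomial in the parameters. Let $\dot\theta$ be a direction in which all these outputs have derivative zero, and let dots denote derivatives in this direction. The two local formulas give the identities of affine functions

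$$\dot\ell_O=0,\qquad\dot g_v\,\ell_v+g_v\,\dot\ell_v=0\quad(v\in H).$$

Since $g_v\ne0$ and $\ell_v\not\equiv0$, there are scalars $t_v$ with $\dot\ell_v=t_v\ell_v$ and $\dot g_v=-t_vg_v$. The rescaling direction $\big((t_v-t_u)\theta_{(u,v)}\big)_{(u,v)\in E}$ has exactly these derivatives. After subtracting it, we have $\dot\ell_v=0$ and $\dot g_v=0$ for all hidden $v$.

For hidden $v$ with bias $b_v$, it follows that $\sum_u\dot\theta_{(u,v)}\ell_u+\dot b_v=0$, where $u$ runs over the parents of $v$. By property 1, all these coefficients vanish. The last-layer weights are entries of the vectors $g_v$ with $v\in V_{L-1}$, so their derivatives vanish too. Finally, $\dot\ell_O=0$ forces the same for the output biases.

The common kernel of the evaluation gradients thus has dimension at most $h$, and $N-h$ of them are linearly independent. This persists under small perturbations of $\theta$, so we can also make every bias nonzero. ∎
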